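# The Exact Price of Order-Robustness in Derivative-Free Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the smallest simple regret that a zeroth-order optimiser can have on stochastic rewards if it must also withstand arbitrary ones. For near-optimality dimension $d$ with constant $C$, a purely stochastic learner achieves $\widetilde O((C/n)^{1/(d+2)})$. We prove that for a robust learner the best bound of this form is $\widetilde O((C/n)^{1/\kappa})$, where
$$\kappa=\max\Big\{d+2,\; d+3-\frac{2(d+2)}{D+2}\Big\}$$
and $D$ is the dimension of the partition. The exponent $1/(d+3)$ announced for VROOM is therefore the best one that depends on $d$ alone. When $C$ is held fixed, the loss disappears on regular partitions but can persist on partitions with two branching numbers. A single parameter-free algorithm matches all our lower bounds.

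## 1 Introduction

In order-robust optimisation, $n$ tasks arrive one at a time. The learner evaluates each task at one point, and then recommends a point that should be good on average over all of them. If the tasks are noisy copies of one function, the learner can concentrate its evaluations near the optimum. If they are arbitrary, a point that looks good now may have been poor on early tasks, which cannot be revisited.

Gabillon et al. (2019) introduced this problem and posed the **best of both worlds (BOB)** question: how well can one learner do in both situations? Their algorithm VROOM matches uniform exploration on arbitrary tasks. On stochastic tasks they announce the rate $n^{-1/(d+3)}$, whereas $n^{-1/(d+2)}$ is possible without robustness. They conjecture that some loss is unavoidable, and leave open both a lower bound and the optimal rate.

The answer involves the constant $C$ in the definition of $d$. This constant counts competing near-optimal cells, so it plays the part of the number of arms in a finite bandit. The standard stochastic guarantees are functions of $n/C$ (Bartlett et al., 2019), and we track $C$ throughout.

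Our contributions are:

1. A lower bound, in the model of Gabillon et al., showing that a learner with any polynomial non-stochastic rate cannot improve the exponent in $(C/n)^{1/(d+3)}$ for all smoothness levels. Robustness lowers the exponent exactly when $D>2d+2$.
2. The minimax stochastic regret of robust learners for every $n$, $C$, $d$ and level of robustness, with an algorithm, BROOM, that attains it without knowing the smoothness.
3. The exact exponent for fixed $C$. It shows that giving every cell the same number of children, usually treated as a harmless convention, decides whether the conjecture holds.

## 2 Problem Formulation and Analysis Tools

At round $t\in\{1,\dots,n\}$, with $n\ge5$, the learner chooses $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)$, where $f_t:\mathcal X\to[0,1]$. It then recommends $x(n)$. It may randomise. With $f=\frac1n\sum_tf_t$, its simple regret is $r_n=\sup f-f(x(n))$.

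**Stochastic feedback.** Here $f_t=\bar f+\xi_t$, where the $\xi_t$ are centred i.i.d. real variables. Then $r_n=\sup\bar f-\bar f(x(n))$.

**Non-stochastic feedback.** The sequence $f_1,\dots,f_n$ is arbitrary and fixed in advance.

### 2.1 Mathematical Tools

#### 2.1.1 Partitioning & Near-Optimality Dimension

The learner is given a hierarchical partition with root $\mathcal X$. Each cell has between $K_-$ and $K$ non-empty children, where $2\le K_-\le K$. The partition is *regular* if $K_-=K$, which is the case treated by Gabillon et al. The *mass* $\mu(P)$ of a cell $P$ is the probability that a uniformly random descent from the root visits $P$.

Our lower bounds use the partition $\mathcal P(K_-,K)$. In it, one cell $G$ of depth one and all its descendants have $K$ children, and every other cell has $K_-$. Thus $\mathcal P(K,K)$ is the regular partition.

**Definition 1.** Let $x^\star$ maximise $g$, and let $P_h^\star$ be its cell of depth $h$. The function $g$ is *$(\nu,\rho)$-smooth at $x^\star$* if $g\ge g(x^\star)-\nu\rho^h$ on $P_h^\star$ for all $h\ge0$. It belongs to $\mathcal F(\nu,\rho,C,d)$ if moreover, for all $h$, at most $C\rho^{-dh}$ cells $P$ of depth $h$ are *near-optimal*, meaning that $\sup_Pg\ge g(x^\star)-3\nu\rho^h$.

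These are Assumption 1 and Definition 1 of Gabillon et al., which go back to Grill et al. (2015). Throughout, $\nu>0$, $\rho\in(0,1)$, $C\ge1$ and $0\le d\le D$, and we set
$$D=\frac{\log K}{\log(1/\rho)},\qquad D_-=\frac{\log K_-}{\log(1/\rho)},\qquad D_0=\max\{D_--d,0\},$$
$$\beta=\frac{D(d+2)}{D+2},\qquad \kappa=\max\{d+2,\beta+1\},\qquad \theta=\frac{2D}{D+2},\qquad C_0=4\cdot3^D.$$
Let $j(x,x')$ be the largest depth at which $x$ and $x'$ share a cell. It may be infinite, and $\rho^\infty=0$.

#### 2.1.2 Worst-Case Regrets

For a given learner, $R_n^{\rm sto}(\nu,\rho,C,d)$ is the supremum of $\mathbb E[r_n]$ under stochastic feedback with $\bar f\in\mathcal F(\nu,\rho,C,d)$.

For $D'>0$, $R_n^{\rm adv}(D')$ is the supremum of $\mathbb E[r_n]$ over sequences whose average is $(1,K_-^{-1/D'})$-smooth at a maximiser all of whose cells have $K_-$ children. The condition on children is vacuous on a regular partition. Note that $R_n^{\rm adv}(D')$ is non-decreasing in $D'$.

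The symbols $\lesssim$ and $\asymp$ hide constants depending on $K,\nu,\rho,d$. The symbols $\widetilde O$ and $\widetilde\Omega$ also hide powers of $\log n$. **None of them hides $C$**, except where we say that $C$ is fixed.

## 3 Optimal Rates for Order-Robust Optimisation

We first recall what uniform exploration guarantees, then state the lower bounds, and finally give a matching algorithm. Complete proofs are in the appendices. Two questions determine the rates.

**Challenge I:** How much can an adversary alter the past rewards of the eventual recommendation without being noticed?

**Challenge II:** When must a learner give up a promising recommendation that it cannot verify?

### 3.1 Uniform Allocation Baseline

Gabillon et al. prove that their uniform strategy ROBUNI satisfies
$$R_n^{\rm adv}(D')=\widetilde O\big(n^{-1/(D'+2)}\big)\quad\text{for every fixed }D'>0.\tag{1}$$
Their argument compares the recommendation with a cell, and it applies to any cell. We name this property and allow an additional tolerance $w$.

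**Definition 2.** For $A\ge1$ and $w\in[0,1]$, a learner is *$(A,w)$-robust* if, for every sequence of tasks and every cell $P$,
$$\mathbb E[f(x(n))]\ \ge\ \inf_Pf-\frac{A}{\sqrt{n\mu(P)}}-w.$$

Let $\gamma=n^{-1/(D'+2)}$, and let $j$ be the least depth with $K_-^{-j/D'}\le\gamma$. A cell $P$ of mass $K_-^{-j}$ satisfies
$$\frac1{n\mu(P)}\le\frac{K\gamma^{-D'}}n=K\gamma^2.\tag{2}$$
Hence robustness gives $R_n^{\rm adv}(D')\le(1+A\sqrt K)\gamma+w$. This is (1) when $A$ is polylogarithmic and $w=0$.

### 3.2 Achievable Rates for BOB

| | stochastic, all $C$ | stochastic, fixed $C$ | satisfies (1) |
|---|---|---|---|
| StroquOOL | $(C/n)^{1/(d+2)}$ | $n^{-1/(d+2)}$ | no |
| ROBUNI | $n^{-1/(D+2)}$ | $n^{-1/(D+2)}$ | yes |
| VROOM, as announced | not stated | $n^{-1/\min\{d+3,\,D+2\}}$ | yes |
| **BROOM, with optimal exponents** | $(C/n)^{1/\kappa}$ | $n^{-1/\kappa_0}$ | yes |

*Table 1: Rates up to logarithmic factors. The exponent $\kappa_0$ is given in Theorem 4.*

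Our lower bounds hold even if the learner knows $\nu,\rho,C,d$ and the law of the noise.

**Theorem 1 (Lower bound for all learners).** *Consider a regular partition with $D>2d+2$, and let $D'=2(D-d)/(D+2)$. For every large $n$ there is $C_n\ge1$ such that every learner satisfies*
$$\max\big\{R_n^{\rm sto}(\tfrac14,\rho,C_n,d),\ R_n^{\rm adv}(D')\big\}\ \gtrsim\ (C_n/n)^{1/\kappa}\ \asymp\ n^{-1/(D+1)}.$$

**Corollary 1.** *On a regular partition, consider the guarantee that $R_n^{\rm sto}(\frac14,\rho,C,d)=\widetilde O((C/n)^{1/\kappa'})$ for all $C$.*

*(a) If a learner satisfies (1), this guarantee fails for every $\kappa'<\kappa$.*

*(b) Suppose only that $R_n^{\rm adv}(2)=O(n^{-\alpha})$ for some $\alpha>0$. Then for every $d\ge0$ and $\kappa'<d+3$, the guarantee fails for all $\rho$ close enough to one.*

For example, take the dyadic partition of $[0,1]^4$ with $\rho=1/2$, $d=0$ and $C\asymp n^{8/15}$. The best stochastic rate is $n^{-7/30}$, the best robust rate is $n^{-6/30}$, and uniform exploration guarantees $n^{-5/30}$.

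To describe all values of $C$, define for $0<\epsilon\le\eta\le1$
$$N(\eta)=\min\{\eta^{-D},C\eta^{-d}\},\qquad T(\eta)=\frac{N(\eta)}{\eta^2},\qquad a(\eta,\epsilon)=\min\big\{1,\ \eta\,(\eta/\epsilon)^{D/2}\big\},$$
$$B(\epsilon)=\max_{\epsilon\le\eta\le1}T(\eta)\,a(\eta,\epsilon),\qquad v_0=(Cn)^{-1/(D_0+2)},\qquad v=\max\{v_0,w\}.$$
Here $T(\epsilon)$ is the time needed to find an $\epsilon$-optimal cell. The ratio $B(\epsilon)/n$ answers Challenge I: it is the largest unnoticed change in the average reward of that cell. The quantity $v$ answers Challenge II: it is the uncertainty that a robust learner can always afford. The optimal rate is
$$\epsilon_n=\min\big\{\epsilon\in(0,1]:\ T(\epsilon)\le n\ \text{ and }\ B(\epsilon)\le n\max\{\epsilon,v\}\big\}.\tag{3}$$

**Theorem 2 (Lower bound for robust learners).** *On $\mathcal P(K_-,K)$, for every $C\ge C_0$, every $(A,w)$-robust learner satisfies*
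$$R_n^{\rm sto}(\tfrac14,\rho,C,d)\gtrsim A^{-1/\theta}\epsilon_n.$$

**Sketch of proof:** We hide a peak of height $\eta$ in one of $N(\eta)$ cells of a plateau. During the first $T(\eta)$ rounds the learner has not found the peak, so its cell receives about $\eta^{-2}$ evaluations. The $\epsilon$-optimal summit receives only a fraction $(\epsilon/\eta)^D$ of these. An adversary can therefore lower the summit by $a(\eta,\epsilon)$ during this period, and the learner will still recommend it.

Elsewhere we place a broad second peak, slightly lower than the first. After the attack it is better than the summit, and it is broad enough that a robust learner has to compete with it. At $\eta=\epsilon^{D/(D+2)}$ the attack has constant amplitude and lasts up to $C\epsilon^{-\beta}$ rounds. Requiring $C\epsilon^{-\beta}/n\lesssim\epsilon$ produces the exponent $\beta+1$.

### 3.3 Robust Optimisation

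Let $J=\lceil\log_2n\rceil+1$, $\bar H=J^2$, $\mathcal D=\{1,2,4,\dots,2^J\}$ and $\ell=\log(8n(J+1)K^{\bar H})$. The algorithm only uses cells of depth at most $\bar H$. To draw from $U(P)$, descend uniformly from $P$ to depth $\bar H$ and return a fixed point of the cell reached. We write $g(P)$ for the mean of a function $g$ under $U(P)$.

For $(k,s)\in\mathcal D^2$, the *beam search* $(k,s)$ builds lists $\mathcal L_0=\{\mathcal X\},\mathcal L_1,\dots,\mathcal L_{\bar H}$. For each child $P$ of a cell in $\mathcal L_h$, it evaluates $s$ independent draws from $U(P)$. The $k$ children with the largest empirical means form $\mathcal L_{h+1}$. All are kept if there are fewer than $k$.

> **Parameters:** the partition, $n$, and a tolerance $w$ (by default $0$).
>
> **For** $t=1,\dots,n$, toss a fair coin.
>
> ◂ *Search* ▸ On heads, give one evaluation to the next beam search in cyclic order. A finished search wastes its turn.
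>
> ◂ *Audit* ▸ On tails, choose a search and a depth $h\in\{0,\dots,\bar H\}$ uniformly. If its list $\mathcal L_h$ is already built, draw $Q_t$ uniformly from it. Otherwise let $Q_t=\mathcal X$. Evaluate $x_t\sim U(Q_t)$.
>
> With $L$ and $L'$ as in (4), set $\tau=\max_P\{L(P)-(n\mu(P))^{-1/2}\}-w$. Call $P$ *admissible* if $L(P)\ge\tau$.
>
> **Output** $x(n)\sim U(\hat P)$, where $\hat P$ maximises $\max\{L(P),L'(P)\}$ among admissible cells.

*Figure 1: The BROOM algorithm.*

Let $I_t(P)$ indicate that round $t$ is an audit with $x_t\in P\subseteq Q_t$. Let $p_t(P)$ be the probability of this event given the past. For a set $W$ of rounds, put
$$L_W(P)=\max_{1/\lambda\in\mathcal D}\ \frac1{|W|}\Big(\sum_{t\in W}\frac{y_tI_t(P)}{p_t(P)+\lambda}-\frac\ell\lambda\Big).\tag{4}$$
We write $L$ when $W$ contains all rounds, and $L'$ when it contains the rounds $t>n/2$. The summands are the implicit-exploration estimates of Kocák et al. (2014) and Neu (2015). A maximiser of $L$ is always admissible.

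**Theorem 3 (Upper bounds for BROOM).** *On any partition with between $K_-$ and $K$ children per cell, BROOM is $(A,w)$-robust with $A\lesssim\log^2n$. Moreover, for all $\nu,\rho,C,d$,*
$$R_n^{\rm sto}(\nu,\rho,C,d)=\widetilde O(\epsilon_n),\qquad\text{and}\qquad \epsilon_n\le(C/n)^{1/\kappa}.$$

**Sketch of proof:** The quantity $L$ is a lower confidence bound under both feedback laws, so every admissible cell is a robust choice. The quantity $L'$ is valid only under stochastic feedback, but it avoids the poorly sampled early rounds. For the optimal cell at scale $\epsilon$, we show that $L$ is within about $\epsilon+B(\epsilon)/n$ of the maximum, and $L'$ within about $\epsilon$. A heavy cell cannot consist mostly of near-optimal points, so $\tau$ lies at least of order $v$ below the maximum. Either the optimal cell is admissible and $L'$ certifies it, or $L$ alone is already accurate enough.

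### 3.4 Rates for a Fixed Constant

**Theorem 4.** *Fix $C\ge C_0$, and let*
$$\kappa_0=\max\Big\{d+2,\ \beta+\min\Big\{1,\frac\beta{D_0+1}\Big\}\Big\}.$$
*On $\mathcal P(K_-,K)$, every learner satisfying (1) has $R_n^{\rm sto}(\frac14,\rho,C,d)=\widetilde\Omega(n^{-1/\kappa_0})$, and BROOM with $w=0$ attains this rate. Furthermore, $\kappa_0>d+2$ if and only if $D>2\max\{d,D_0\}+2$. This never happens if $K_-=K$, and it happens for some $\rho$ and $d$ whenever $K_-<K$.*

For example, let $\mathcal X$ be the disjoint union of an interval and a cube $[0,1]^D$, each split dyadically. Such a domain arises when choosing between two models with different numbers of hyper-parameters. For $\rho=1/2$ and $d=0$ we get $\kappa_0=\max\{2,3D/(D+2)\}$. A learner that keeps the one-dimensional non-stochastic rate for optima in the interval thus loses the stochastic rate $n^{-1/2}$ once $D\ge5$. For every fixed $d$, the exponent $\kappa_0$ of this example tends to $d+3$ as $D$ grows.

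## 4 Related Work

**Order-robust optimisation.** The model, and the use of importance-weighted lower confidence bounds to recommend a cell, are due to Gabillon et al. (2019). They obtain $d+3$ by balancing the accuracy of an initial search against the bias caused by its length. Theorem 1 shows that this balance is forced as $D\to\infty$. We know of no earlier lower bound on the price of robustness in this model.

We do not rely on their stochastic analysis. As printed, VROOM uses cells of depth at most $\log_Kn$. On the function $\frac34-\frac14\rho^{j(x,x^\star)}$, which has $d=0$, a draw from any such cell has expected regret $\gtrsim n^{-1/D}$. The announced rate therefore requires a deeper tree when $D>3$. Theorem 3 attains that rate, or a better one, in all cases.

**BOB.** The question was raised for cumulative regret by Bubeck and Slivkins (2012). The closest lower bound is that of Abbasi-Yadkori et al. (2018) for finitely many arms, and we borrow their idea of altering an under-sampled option during an early phase. For ordered gaps $\Delta_{(k)}$, their complexity is $\max_kk/(\Delta_{(1)}\Delta_{(k)})$. In our notation this becomes $\max_{\eta\ge\epsilon}N(\eta)/(\epsilon\eta)=T(\epsilon)$, so transferring it gives no loss here. Our loss comes from the factor $(\eta/\epsilon)^{D/2}$, which has no counterpart for unstructured arms. Xiong et al. (2023) and Maynard-Zhang et al. (2026) study non-stationary best-arm identification with linear rewards.

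**Prior work for the stochastic case.** Our beam searches and their analysis adapt SequOOL and StroquOOL (Bartlett et al., 2019). Locatelli and Carpentier (2018) give stochastic lower bounds. Fiegel et al. (2020) encode hard functions by subtrees of the partition, as we do. Averaging over the location of a hidden peak follows Auer et al. (2002).

## 5 Discussion and Future Work

The conjecture of Gabillon et al. is true for guarantees that track $C$, and for fixed $C$ on partitions with unequal branching. It is false if $C$ is fixed and the partition is regular. The polynomial rate in Corollary 1(b) is also needed. With $w=1/\log n$, BROOM has vanishing non-stochastic regret, and since $B\le T$ its stochastic regret is $\widetilde O((C/n)^{1/(d+2)})$.

Our lower bounds are minimax, so the hard functions depend on $n$, and they use noise of constant range. We have not determined the logarithmic factors or the dependence on a small noise range. Our adversary also uses tasks that are much rougher than their average. It would be interesting to know how much of the price remains when every task is smooth.

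## A Proofs of the lower bounds

Write $N_h=N(\rho^h)=\min\{K^h,C\rho^{-dh}\}$ and $T_h=T(\rho^h)$. Then $N_0=1$ and, because $\rho^{-d}\le K$, we have $N_h\le N_{h+1}\le KN_h$.

### A.1 Two elementary lemmas

**Lemma 1.**

*(a) If $1\le\sigma\le1/\epsilon$, then $T(\sigma\epsilon)\le\sigma^{-\theta}T(\epsilon)$ and $B(\sigma\epsilon)\le\sigma^{-\theta}B(\epsilon)$.*

*(b) If $\chi\ge1$, $T(\epsilon)\le\chi n$ and $B(\epsilon)\le\chi n\max\{\epsilon,v\}$, then $\epsilon_n\le\chi^{1/\theta}\epsilon$.*

*(c) We have $B(\epsilon)\le T(\epsilon)$ and $T(\epsilon^{D/(D+2)})\le B(\epsilon)\le C\max\{\epsilon^{-\beta},\epsilon^{-(d+1)}\}$.*

*Proof.* (a) Since $N$ is non-increasing, $T(\sigma\epsilon)\le\sigma^{-2}T(\epsilon)$, and $\theta<2$. For $\eta\in[\sigma\epsilon,1]$, let $\eta'=\eta\sigma^{-D/(D+2)}\in[\epsilon,1]$. Then $a(\eta,\sigma\epsilon)=a(\eta',\epsilon)$ and $T(\eta)\le\sigma^{-\theta}T(\eta')$.

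(b) Either $\chi^{1/\theta}\epsilon>1$, or by (a) this number satisfies both conditions in (3).

(c) The first inequality holds because $a\le1$ and $T$ decreases. The second holds because $a(\epsilon^{D/(D+2)},\epsilon)=1$. For the third, bound $T(\eta)a(\eta,\epsilon)$ by $C\eta^{-(d+2)}a(\eta,\epsilon)$. This is a power of $\eta$ on each side of $\epsilon^{D/(D+2)}$. Its values at $\epsilon$, $\epsilon^{D/(D+2)}$ and $1$ are $C\epsilon^{-(d+1)}$, $C\epsilon^{-\beta}$ and $C$. ∎

In this appendix the noise has density $\phi(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. A *transcript* consists of the queries, the rewards and the recommendation.

**Lemma 2.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript for tasks $g_t+\xi_t$ and $g'_t+\xi_t$. Suppose that $|g_t-g_t'|\le a$, and that $g_t(x)=g'_t(x)$ unless $t\le m$ and $x\in Q$. Let $Z$ count the rounds $t\le m$ with $x_t\in Q$. Then, for all $z\ge0$,*
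$$\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P(Z>z)+7a\sqrt z.$$

*Proof.* The function $\psi=\sqrt\phi$ is Lipschitz on $\mathbb R$, with $\|\psi'\|_2^2=4\pi^2$. For $|b|\le a$, the Hellinger affinity of $\phi$ and its translate by $b$ is therefore
$$1-\tfrac12\|\psi-\psi(\cdot-b)\|_2^2\ \ge\ \alpha:=\max\{0,1-20a^2\}.$$
Let $\mathbb P''$ use $g'_t$ in the first $\lfloor z\rfloor$ rounds counted by $Z$, and $g_t$ in all others. The learner's own kernels are the same under $\mathbb P$ and $\mathbb P''$. By backward induction on time, after a history that leaves at most $i$ modified rounds, the two conditional laws of the remaining transcript have affinity at least $\alpha^i$. Hence
$$\mathrm{TV}(\mathbb P,\mathbb P'')\le\big(1-\alpha^{2\lfloor z\rfloor}\big)^{1/2}\le7a\sqrt z.$$
The laws $\mathbb P'$ and $\mathbb P''$ agree on $\{Z\le z\}$. So for every event $E$,
$$\mathbb P'(E)\ge\mathbb P''(E,\,Z\le z)\ge\mathbb P(E)-\mathbb P(Z>z)-7a\sqrt z.\qquad∎$$

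### A.2 The construction

**Proposition 1.** *On $\mathcal P(K_-,K)$, let $\epsilon=\rho^H$ for an integer $H\ge2$. Let $\gamma\in[\epsilon,1)$ and $D'>0$ satisfy $\gamma^{D'-D_0}\le C$. Suppose that a learner has $R_n^{\rm sto}(\frac14,\rho,C_0C,d)\le\epsilon/40$. Then $T(\epsilon)\lesssim n$, and the following hold.*

*(i) If $\gamma=\epsilon$, then $B(\epsilon)\lesssim n(\epsilon+R_n^{\rm adv}(D'))$.*

*(ii) If $\gamma=n^{-1/(D'+2)}$ and the learner is $(A,w)$-robust, then $B(\epsilon)\lesssim n(A\gamma+w)$.*

*The constants do not depend on $\gamma$ or $D'$.*

*Proof.* **Step 1: the functions.** For $j\ge1$ let $M_j=\lceil N_{j-1}\rceil$. Then $M_1=1$, $M_j\le M_{j+1}\le KM_j$ and $N_j/K\le M_j\le2N_j$. We can thus choose sets $S_j$ of $M_j$ cells of depth $j$, with $S_1=\{G\}$, such that every cell in $S_{j+1}$ has its parent in $S_j$.

Fix $x_0\notin G$ and let $\rho'=K_-^{-1/D'}$. Outside $G$, all our functions equal
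$$u(x)=\tfrac34-\tfrac14\max\big\{\gamma,(\rho')^{j(x,x_0)}\big\}.$$
Let $1\le h<H$. For $x\in G$, let $j_h(x)$ be the largest $j\le h$ such that $x$ lies in a cell of $S_j$. Let $V$ range over the $M_hK^{H-h}$ descendants of $S_h$ at depth $H$, and fix a point $x_V$ in each. On $G$ define
$$g_0(x)=\tfrac34-\tfrac14\rho^{j_h(x)},\qquad g_V(x)=\tfrac34-\tfrac14\rho^{\max\{j_h(x),\,j(x,x_V)\}}.$$
All values lie in $[\frac12,\frac34]$. The function $g_V$ is $(\frac14,\rho)$-smooth at its maximiser $x_V$, and it is at most $\frac34-\frac\epsilon4$ outside $V$. It differs from $g_0$ only on the ancestor of $V$ in $S_h$, and there by at most $\rho^h/4$.

**Step 2: counting near-optimal cells.** We check that $g_V\in\mathcal F(\frac14,\rho,C_0C,d)$. Fix a depth $i\ge1$. Let $q=\lfloor\log3/\log(1/\rho)\rfloor$, so that $K^q\le3^D$.

A near-optimal cell of depth $i$ inside $G$ contains a point with $\max\{j_h(x),j(x,x_V)\}\ge i-q$. If $i>q$, its ancestor of depth $i-q$ therefore belongs to $S_{i-q}$ or contains $x_V$. There are at most $K^q(M_{i-q}+1)\le3\cdot3^DN_i$ such cells. If $i\le q$, there are at most $K^q\le3^D$.

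Outside $G$, put $y=\min\{1,3\rho^i\}$. There are no near-optimal cells unless $y\ge\gamma$. Each of them meets the cell of $x_0$ at the least depth $j$ with $(\rho')^j\le y$. Their number is thus at most $\max\{1,K_-^{i-j}\}$, and
$$K_-^{i-j}\le K_-^i\,y^{D'}\le\rho^{-di}(3/y)^{D_0}y^{D'}\le3^D\rho^{-di}\max\{1,\gamma^{D'-D_0}\}\le3^DC\rho^{-di}.$$
The total is at most $C_0C\rho^{-di}$, as required.

Write $\mathbb P_0$ and $\mathbb P_V$ for the laws under stochastic feedback with means $g_0$ and $g_V$. The hypothesis on the regret now gives
$$\mathbb P_V(x(n)\in V)\ge0.9\quad\text{for all }h\text{ and }V.\tag{5}$$

**Step 3: the peak is not found early.** Let $m_h=\lfloor10^{-5}M_h\rho^{-2h}\rfloor$. This is non-decreasing in $h$, and $m_h+1\gtrsim T_h$.

Apply Lemma 2 to the first $m_h$ rounds under $\mathbb P_0$ and $\mathbb P_V$. Take $Q$ to be the ancestor of $V$ in $S_h$, with amplitude $\rho^h/4$ and $z=2\cdot10^{-4}\rho^{-2h}$. The average over $V$ of $\mathbb E_0[Z]$ is at most $m_h/M_h$, so the average of $\mathbb P_0(Z>z)$ is at most $0.05$. The second term in Lemma 2 is below $0.05$. Therefore
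$$\operatorname{avg}_V\mathbb P_V(E_V)\le\operatorname{avg}_V\mathbb P_0(E_V)+0.1\tag{6}$$
for events $E_V$ determined by the first $m_h$ rounds. If $n\le m_h$, this holds for all events.

Take $h=H-1$ and $E_V=\{x(n)\in V\}$. There are at least two cells $V$, and they are disjoint, so the right side of (6) is at most $0.6$. By (5) we must have $n>m_{H-1}$. This proves $T(\epsilon)\lesssim n$, and also $m_h<n$ for every $h<H$.

**Step 4: the attack.** Let $\eta$ attain the maximum defining $B(\epsilon)$. Choose $1\le h<H$ with $\rho\le\rho^h/\eta\le1/\rho$, and put
$$a=a(\rho^h,\epsilon)=\min\{1,\rho^hK^{(H-h)/2}\},\qquad\Delta=\frac{am_h}{4n}.$$
Then $B(\epsilon)\lesssim aT_h\lesssim am_h+1$. Step 3 gives $1\le\epsilon T(\epsilon)\lesssim n\epsilon$, so
$$B(\epsilon)\lesssim n(\Delta+\epsilon).\tag{7}$$

Let $Z_V$ count the rounds $t\le m_h$ with $x_t\in V$. We have
$$\operatorname{avg}_V\mathbb E_0[Z_V]\le\frac{m_h}{M_hK^{H-h}}\le10^{-5}a^{-2}.$$
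By Markov's inequality and (6), some $V$ satisfies $\mathbb P_V(Z_V>10^{-4}a^{-2})\le0.2$. For this $V$, consider the tasks
$$f_t=g_V+\xi_t-\tfrac a4\,\mathbf 1_V\,\mathbf 1\{t\le m_h\},$$
which take values in $[0,1]$. By (5) and Lemma 2, on these tasks the learner recommends a point of $V$ with probability at least $0.9-0.2-0.0175>\frac12$.

Fix a realisation of the noise for which this probability is at least $\frac12$, and let $\bar\xi$ be its average. We obtain a fixed sequence of tasks with
$$f=g_V+\bar\xi-\Delta\mathbf 1_V,\qquad\mathbb E[f(x(n))]\le\tfrac34+\bar\xi-\tfrac\Delta2.\tag{8}$$

**Step 5: comparison with the second peak.** For (i), by (7) we may assume $\Delta>\epsilon/4$. Then $x_0$ maximises $f$, with value $\frac34+\bar\xi-\frac\epsilon4$. The function $f$ is $(1,\rho')$-smooth at $x_0$, and all cells containing $x_0$ have $K_-$ children. So (8) gives $R_n^{\rm adv}(D')\ge\Delta/2-\epsilon/4$, and (i) follows from (7).

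For (ii), let $P$ be the cell of $x_0$ at the least depth $j$ with $(\rho')^j\le\gamma$. Since $j\ge1$, this cell is disjoint from $G$, and $f=\frac34+\bar\xi-\frac\gamma4$ on it. Robustness, (2) and (8) give $\Delta/2\le\gamma/4+A\sqrt K\gamma+w$. Now apply (7). ∎

### A.3 Consequences

**Proof of Theorem 1.** Let $c_1$ be the constant in Proposition 1(i). Let $\epsilon$ be the largest power of $\rho$ with $\epsilon^{D+1}<1/(2c_1n)$. For large $n$ we have $\epsilon\le\rho^2$. Set
$$C=\epsilon^{-D(D-d)/(D+2)},\qquad C_n=C_0C.$$
As $D_0=D-d$, we have $\epsilon^{D'-D_0}=C$, so $\gamma=\epsilon$ is allowed.

At $\eta=\epsilon^{D/(D+2)}$ we have $C\eta^{-d}=\eta^{-D}$. Lemma 1(c) thus gives $B(\epsilon)\ge\eta^{-(D+2)}=\epsilon^{-D}$. If both regrets were at most $\epsilon/40$, Proposition 1(i) would give $\epsilon^{-D}\le2c_1n\epsilon$, contrary to the choice of $\epsilon$. Finally,
$$C_n/n\asymp\epsilon^{D+1-D(D-d)/(D+2)}=\epsilon^{\beta+1}=\epsilon^\kappa.\qquad∎$$

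**Proof of Corollary 1.** (a) If $D\le2d+2$, then $\kappa=d+2$. The conclusion $T(\epsilon)\lesssim n$ of Proposition 1, with $C=1$ and $D'=D$, gives $R_n^{\rm sto}(\frac14,\rho,C_0,d)\gtrsim n^{-1/(d+2)}$.

If $D>2d+2$, then $D'\le2D/(D+2)<D-1$. So (1) gives $R_n^{\rm adv}(D')=o(n^{-1/(D+1)})$, and the bound of Theorem 1 applies to the stochastic regret. Since $C_n/n$ is of the order of a negative power of $n$, no $\kappa'<\kappa$ is possible.

(b) As $\rho\to1$, we have $D\to\infty$ and $\kappa\to d+3$. Take $\rho$ such that $D>\max\{2d+2,1/\alpha\}$ and $\kappa>\kappa'$. Since $D'<2$, we have $R_n^{\rm adv}(D')\le R_n^{\rm adv}(2)=o(n^{-1/(D+1)})$. Conclude as in (a). ∎

**Proof of Theorem 2.** Replacing $C$ by $C/C_0$ changes $T$, $B$ and $v$ by constant factors. By Lemma 1(b), the same is true of $\epsilon_n$. It therefore suffices to bound $R=R_n^{\rm sto}(\frac14,\rho,C_0C,d)$ from below for $C\ge1$.

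We may assume $R\le\rho^2/40$. Also $R>0$, since otherwise Proposition 1 would give $T(\rho^H)\lesssim n$ for all $H$. Let $\epsilon$ be the smallest power of $\rho$ that is at least $40R$.

Put $\gamma=\max\{\epsilon,v_0,2n^{-1/2}\}\in(n^{-1/2},1)$, and define $D'>0$ by $\gamma^{D'+2}=1/n$. Then
$$\gamma^{D'-D_0}=\gamma^{-(D_0+2)}/n\le C,$$
so Proposition 1 applies. It gives $T(\epsilon)\lesssim n$, hence $n^{-1/2}\lesssim\epsilon$ and $\gamma\lesssim\max\{\epsilon,v_0\}$. Part (ii) then gives $B(\epsilon)\lesssim An\max\{\epsilon,v\}$. By Lemma 1(b), $\epsilon_n\lesssim A^{1/\theta}\epsilon\lesssim A^{1/\theta}R$. ∎

## B Proofs of simple regret for BROOM

We prove Theorem 3 using Lemmas 3–5, which follow the main argument.

**The non-stochastic feedback case.** Fix a cell $P$ of mass $\mu$. We may assume $n\mu\ge1$, since otherwise Definition 2 asks nothing. Then $P$ has depth at most $\bar H$.

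The list $\mathcal L_0$ is always available, so $p_t(P)\ge\mu/(2\bar H+2)$. Choose $\lambda\in(\frac12\sqrt{\mu/n},\sqrt{\mu/n}]$ with $1/\lambda\in\mathcal D$. On the event of Lemma 3,
$$f(\hat P)\ge L(\hat P)\ge\tau\ge L(P)-\frac1{\sqrt{n\mu}}-w\ge f(P)-\frac{4\bar H+4\ell+5}{\sqrt{n\mu}}-w.$$
The complementary event costs at most $1/n\le1/\sqrt{n\mu}$. So BROOM is $(4\bar H+4\ell+6,\,w)$-robust.

**The stochastic feedback case.** Write $f^\star=\bar f(x^\star)$. Since $\epsilon_n\ge n^{-1/2}$, we may assume that $n$ exceeds a constant depending on $K,\nu,\rho$. In particular, we assume $\rho^{\bar H}<n^{-1/2}$. We work on the event of Lemma 4, whose complement costs at most $2/n$.

Take $\Lambda$ and $c_0$ from Lemmas 4 and 5, and put $\sigma=(2\Lambda/c_0)^{1/\theta}$. If $\sigma\epsilon_n>1$, there is nothing to prove. Otherwise choose $\epsilon=\rho^H\in[\sigma\epsilon_n,\sigma\epsilon_n/\rho)$. By (3) and Lemma 1(a),
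$$\Lambda T(\epsilon)\le n\qquad\text{and}\qquad\Lambda B(\epsilon)/n\le\epsilon+c_0v/2.$$
Lemma 4 then gives $L(P_H^\star)\ge f^\star-2\Lambda\epsilon-c_0v/2$. Also, $\bar f(\hat P)\ge\max\{L(\hat P),L'(\hat P)\}$ by Lemma 3. There are two cases.

- If $c_0v\ge4\Lambda\epsilon$, then $P_H^\star$ is admissible by Lemma 5. Hence $\bar f(\hat P)\ge L'(P_H^\star)\ge f^\star-\Lambda\epsilon$.
- Otherwise, since a maximiser of $L$ is admissible, $\bar f(\hat P)\ge L(P_H^\star)\ge f^\star-4\Lambda\epsilon$.

In both cases the regret is $\widetilde O(\epsilon_n)$. Finally, if $C\le n$, Lemma 1(c) shows that $(C/n)^{1/\kappa}$ satisfies both conditions in (3). If $C>n$, the bound $\epsilon_n\le(C/n)^{1/\kappa}$ is trivial. ∎

**Lemma 3.** *Let $m_t(P)=f_t(P)$ under non-stochastic feedback, and $m_t(P)=\bar f(P)$ under stochastic feedback. With probability at least $1-1/n$, for all cells $P$ of depth at most $\bar H$, both sets $W$, and all $\lambda$ with $1/\lambda\in\mathcal D$,*
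$$0\le\frac1{|W|}\sum_{t\in W}m_t(P)-L_W(P)\le\frac2{|W|}\Big(\sum_{t\in W}\min\Big\{1,\frac\lambda{p_t(P)}\Big\}+\frac\ell\lambda\Big).$$

*Proof.* Fix $P$ and $\lambda$. Put $Y_t=y_tI_t/(p_t+\lambda)$ and $q_t=\lambda/(p_t+\lambda)$, and let $\mathbb E_t$ denote expectation given the past. Conditionally on $I_t=1$, the point $x_t$ has law $U(P)$. Hence $\mathbb E_t[y_tI_t]=p_tm_t$.

Following Neu (2015), put $z=\lambda y_tI_t/p_t$. Then $\lambda Y_t\le z/(1+z)\le\log(1+z)$, so
$$\mathbb E_t[e^{\lambda Y_t}]\le1+\lambda m_t\le e^{\lambda m_t}.$$
In the other direction, $\mathbb E_t[Y_t]\ge m_t-q_t$ and $\lambda\mathbb E_t[Y_t^2]\le q_t$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb E_t[e^{-\lambda Y_t}]\le e^{-\lambda(m_t-3q_t/2)}.$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-\ell}$,
$$\sum_{t\in W}\big(m_t-\tfrac32q_t\big)-\frac\ell\lambda\ \le\ \sum_{t\in W}Y_t\ \le\ \sum_{t\in W}m_t+\frac\ell\lambda.$$
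A union bound over at most $2K^{\bar H}$ cells, two sets $W$ and $J+1$ values of $\lambda$ completes the proof. ∎

**Lemma 4.** *Under stochastic feedback, there is $\Lambda\ge1$ with $\Lambda=\widetilde O(1)$ such that the following holds with probability at least $1-2/n$. The event of Lemma 3 occurs, and for every $\epsilon=\rho^H$ with $\Lambda T(\epsilon)\le n$,*
$$L(P_H^\star)\ge f^\star-\Lambda\big(\epsilon+B(\epsilon)/n\big),\qquad L'(P_H^\star)\ge f^\star-\Lambda\epsilon.$$

*Proof.* Imagine that all searches are run to completion on independent samples. For large $n$ they compute at most $(J+1)^2K\bar H2^J\le n^2$ empirical means. By Hoeffding's inequality, the following both hold with probability at least $1-3/n^2$:

- every mean of $s$ samples is within $\sqrt{2\log n/s}$ of its expectation;
- for all $t$ with $24\log n\le t\le n$, at least $t/4$ of the first $t$ coins are heads.

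We intersect this event with that of Lemma 3. Let
$$\Lambda_0=16(J+1)^2K\bar H\max\{1,2\log n/\nu^2\},$$
and suppose that $2\Lambda_0T_H\le n$. Then $\rho^H\ge n^{-1/2}$, so $H\le\bar H$.

*The searches.* For $h\le H$, let $k_h$ and $s_h$ be the least elements of $\mathcal D$ that are at least $N_h$ and $2\log n/(\nu\rho^h)^2$ respectively. We claim that search $(k_h,s_h)$ has $P_j^\star\in\mathcal L_j$ for all $j\le h$.

Suppose that $P_{j-1}^\star\in\mathcal L_{j-1}$. Then $P_j^\star$ is evaluated. Every cell $P$ of depth $j$ whose empirical mean is at least that of $P_j^\star$ satisfies
$$\bar f(P)\ge f^\star-\nu\rho^j-2\nu\rho^h\ge f^\star-3\nu\rho^j.$$
There are at most $N_j\le k_h$ such cells, so $P_j^\star$ is kept. The claim follows by induction.

This search needs at most $K\bar Hk_hs_h$ evaluations. It therefore finishes within $4(J+1)^2K\bar Hk_hs_h\le\Lambda_0T_h$ rounds. Put $t_0=0$, and $t_h=\Lambda_0T_h$ for $h\ge1$. For all $t>t_h$,
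$$p_t(P_H^\star)\ge\frac{K^{-(H-h)}}{2(J+1)^2(\bar H+1)k_h}\ge\frac1{\Lambda_0N_hK^{H-h}}.\tag{9}$$
For $t>t_H$, this gives $1/p_t(P_H^\star)\le\Lambda_0T_H\epsilon^2\le n\epsilon^2$.

*The bound on $L$.* Let $\Gamma=B(\epsilon)+n\epsilon\in[1,2n]$, and choose $1/\lambda\in\mathcal D\cap[\Gamma,2\Gamma)$. For $h<H$, the interval $(t_h,t_{h+1}]$ contains at most $\Lambda_0K\rho^{-2}T_h$ rounds. By (9) and $N_h=T_h\rho^{2h}$, these rounds contribute at most
$$\Lambda_0^2K\rho^{-2}\min\Big\{T_h,\ \lambda\big(T_h\rho^hK^{(H-h)/2}\big)^2\Big\}$$
to the sum in Lemma 3. By the definition of $B$, one of $T_h$ and $T_h\rho^hK^{(H-h)/2}$ is at most $B(\epsilon)\le\Gamma$. The minimum is therefore at most $\Gamma$.

The rounds $t>t_H$ contribute at most $\lambda(n\epsilon)^2\le\Gamma$. Thus
$$L(P_H^\star)\ge f^\star-\nu\epsilon-2\big(\bar H\Lambda_0^2K\rho^{-2}+1+2\ell\big)\Gamma/n.$$

*The bound on $L'$.* All rounds used by $L'$ come after $t_H$. Choosing $1/\lambda\in\mathcal D\cap[n\epsilon,2n\epsilon)$ in Lemma 3 gives
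$$L'(P_H^\star)\ge f^\star-\nu\epsilon-4(1+2\ell)\epsilon.$$
Take $\Lambda\ge2\Lambda_0$ large enough to cover the factors in the last two displays. ∎

**Lemma 5.** *Under stochastic feedback, on the event of Lemma 3, we have $\tau\le f^\star-c_0v$, where $c_0=\min\{\nu,(2K)^{-1/2}\}$.*

*Proof.* Since $L(P)\le\bar f(P)$ and $c_0\le1$, it suffices to show that every cell satisfies
$$\bar f(P)-(n\mu(P))^{-1/2}\le f^\star-c_0v_0.$$
This is clear if $v_0\le n^{-1/2}$. Otherwise choose $j\le\bar H$ with $\rho^{j+1}<v_0\le\rho^j$. The near-optimal cells of depth $j$ have total mass at most
$$\min\{1,C\rho^{-dj}K_-^{-j}\}\le C\rho^{D_0j}.$$

If $\mu(P)\ge2C\rho^{D_0j}$, a draw from $U(P)$ misses these cells with probability at least $\frac12$. Then $\bar f(P)\le f^\star-\frac32\nu v_0$.

If $\mu(P)<2C\rho^{D_0j}$, then $n\mu(P)\le2Cn(v_0/\rho)^{D_0}\le2Kv_0^{-2}$. So $(n\mu(P))^{-1/2}\ge c_0v_0$. ∎

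## C Proof of Theorem 4

In this appendix, constants may depend on $C$.

**Upper bound.** Let $\epsilon=n^{-1/\kappa_0}$. The definition of $\kappa_0$ gives
$$\epsilon^{-(d+2)}\le n\qquad\text{and}\qquad\epsilon^{-\beta}\le n\max\{\epsilon,n^{-1/(D_0+2)}\}.$$
Parts (c) and (b) of Lemma 1 give $\epsilon_n=O(\epsilon)$, and Theorem 3 applies.

**Lower bound.** It suffices to bound $R=R_n^{\rm sto}(\frac14,\rho,C_0,d)$. Choose $\epsilon\asymp R$ as in the proof of Theorem 2. Apply Proposition 1(i) with $C=1$ and a fixed positive $D'\ge D_0$. Together with (1) and Lemma 1(c), it gives
$$\epsilon^{-(d+2)}\lesssim n,\qquad\epsilon^{-\beta}\lesssim n\epsilon+\widetilde O\big(n^{(D'+1)/(D'+2)}\big).$$
These imply the claimed bound with $D'$ in place of $D_0$. It remains to choose $D'$.

- If $D_0>0$, take $D'=D_0$.
- If $D_0=0$ and $\beta>1$, take $D'=\beta-1$, which yields the same exponent.
- If $D_0=0$ and $\beta\le1$, then $\kappa_0=d+2$, and the first inequality suffices.

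**The threshold.** We have $\kappa_0>d+2$ exactly when both $\beta+1$ and $\beta(D_0+2)/(D_0+1)$ exceed $d+2$. These conditions simplify to $D>2d+2$ and $D>2D_0+2$.

If $K_-=K$, then $d+D_0=D$, and adding the two conditions gives a contradiction. If $K_-<K$, take $d=D_-/2$, so that $D_0=d$. Both conditions then read $\log(K/K_-)>2\log(1/\rho)$, which holds for $\rho$ close to one. ∎
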